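# Bandwidth Choice and Minimax Rates for Average Derivatives

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study the best possible accuracy for estimating the average derivative of a regression function when the design density is unknown. The design lies on the $d$-dimensional torus. Its density is bounded below and has Hölder smoothness $\beta>0$, and the regression function has smoothness $\alpha>1$. Root-$n$ estimation is shown to be possible if and only if $\beta\geqslant1$ and $\alpha+\beta\geqslant2+d/2$. One bandwidth gives an efficient estimator throughout the interior of this region. The minimax exponent is found under an explicit condition, which holds in every dimension if $\alpha\leqslant1+4\beta$, and for every $\alpha$ if $\beta\geqslant1$ and $d\leqslant40$. It has a new regime governed by triples of observations. We determine exactly when the exponent suggested by linear and quadratic functionals is attainable.

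*Keywords*: AVERAGE DERIVATIVE; DENSITY DERIVATIVES; MINIMAX RATES; SCORE ESTIMATION; U-STATISTICS

## 1. INTRODUCTION

Let $X$ have density $f$, let $m(x)=E(Y\mid X=x)$, and let $\partial$ denote differentiation in the first coordinate. The average derivative is

$$\delta=E\,\partial m(X)=-E\{Y\,\partial f(X)/f(X)\},$$

where the second form requires $f$ to be differentiable. Average derivatives identify the coefficients of index models (Härdle and Stoker, 1989) and enter empirical studies of the law of demand (Härdle *et al.*, 1991). They were a main motivation for Härdle *et al.* (1990), who extended cross-validation to density derivatives and singled out the density derivative as the hardest part of $\delta$ to estimate. This raises two questions. How much smoothing should be used when the goal is $\delta$? How accurately can $\delta$ then be estimated?

Most earlier work gives sufficient conditions for root-$n$ convergence. Härdle and Stoker (1989), who allow $f$ to vanish at the boundary, assume at least $d+2$ derivatives of $f$. Härdle *et al.* (1992) study the bandwidth for that estimator, and Newey and Stoker (1993) derive the efficiency bound. Weighted versions are treated by Powell *et al.* (1989) and Cattaneo *et al.* (2013).

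Sharp rates under low smoothness are known for quadratic functionals and for smooth integral functionals of a density; see Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Robins *et al.* (2008, 2009, 2017) extended this theory to functionals such as a mean with missing responses; see also Newey and Robins (2018). The lower bounds there come from pairs of nearby observations. At low smoothness, the matching upper bounds of Robins *et al.* need an extra assumption on the design density. The effect of a rough design has recently been studied for variance estimation by Aronow and Lopatto (2026) and for pointwise treatment effects by Hou and Li (2026). We know of no corresponding result for $\delta$.

Suppose that $m$ and $f$ have smoothness $\alpha>1$ and $\beta>0$, and that $f$ is bounded below on the torus. Put

$$a=\alpha-1,\qquad s=a+\beta,\qquad \theta=(1-\beta/a)_+,$$

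and let $\rho$ be the smallest of

$$\rho_1=\min\Big(\frac12,\frac{s}{2\alpha}\Big),\qquad \rho_2=\frac{2s}{2s+d+2},\qquad \rho_3=\frac{3s}{2s+d+(d+2)\theta}. \tag{1}$$

These exponents come from single observations, pairs and triples respectively. We prove that no estimator converges uniformly faster than $n^{-\rho}$, and that the exponent $\rho$ is attained whenever

$$d\theta^2\rho\leqslant s. \tag{2}$$

Condition (2) holds wherever $\rho_3\geqslant\rho_2$, and also on an open set where $\rho_3$ is strictly the smallest exponent. The point at which the quadratic theory fails is therefore located exactly.

Section 2 describes the estimators and Section 3 gives examples. The theorems are stated in Section 4 and proved in Section 5.

## 2. LEAVE-OUT ESTIMATORS OF THE AVERAGE DERIVATIVE

We observe independent copies $(X_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$, with $X\in\mathbb R^d/\mathbb Z^d$. For $\gamma>0$, let $r$ be the integer with $r<\gamma\leqslant r+1$. The Hölder norm $\|v\|_\gamma$ is the largest of the supremum norms of the derivatives of $v$ up to order $r$ and the Hölder constants, with exponent $\gamma-r$, of those of order $r$. Fix $C_0\geqslant2$ and let $\mathcal P$ be the class of distributions with

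$$\|m\|_\alpha\leqslant C_0,\qquad \|f\|_\beta\leqslant C_0,\qquad f\geqslant1/C_0,\qquad E(Y^2\mid X)\leqslant C_0.$$

The minimax risk is

$$R_n=\inf_{\hat\delta}\sup_{\mathcal P}\{E(\hat\delta-\delta)^2\}^{1/2}.$$

Let $\chi$ be a smooth even function on $\mathbb R^d$, equal to 1 for $|t|\leqslant1$ and to 0 for $|t|\geqslant2$. Let $S_L$ multiply the Fourier coefficient $\hat v(t)$ by $\chi(t/L)$. This is a kernel smoother with bandwidth $1/L$.

For a small $\eta>0$, let the pilot estimate $\tilde f$ be $S_{n^\eta}$ applied to the empirical distribution of the first $\lceil n^{1/2}\rceil$ design points. Write

$$u=f/\tilde f-1.$$

Each estimate of $\delta$ is set to 0 if $\min\tilde f<1/(2C_0)$, and is truncated to $[-2C_0,2C_0]$.

Let $\epsilon_X$ denote unit mass at $X$. Given the pilot, one further observation provides the unbiased estimates

$$Y\epsilon_X,\qquad Y\epsilon_X/\tilde f(X),\qquad \epsilon_X,\qquad \epsilon_X/\tilde f(X)-1$$

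of $mf$, $mf/\tilde f$, $f$ and $u$. The *leave-out estimate* of a multilinear form in these functions uses a different observation in each position, and averages over all such choices outside the pilot sample. As in cross-validation, omitting the diagonal terms makes it unbiased.

Our first estimator, $\hat\delta_L$, is the leave-out estimate of

$$T=-\sum_{j=0}^{q-1}\int (mf/\tilde f)\,S_Lr_j,\qquad r_0=\partial f,\quad r_{j+1}=-u\,S_Lr_j, \tag{3}$$

where $q$ is a fixed integer. The term $j=0$ is a score estimator of Härdle–Stoker type. The other terms correct for the pilot, in the manner of the higher order influence functions of Robins *et al.* (2008).

When $\alpha+\beta<d/2$, the bandwidths must be smaller than the typical distance between design points, and a second estimator is needed. It starts from the identity

$$\delta=\int\partial(mf)\log(1+u)-E\{Y\partial\tilde f(X)/\tilde f(X)\},$$

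valid for smooth $f$. We expand the logarithm and restrict the product of the frequencies in each term. Truncations of this kind were used by Kerkyacharian and Picard (1996) and Robins *et al.* (2008). Here the truncation is symmetric in all positions, including that of $Y$, and its remaining bias is removed by statistics based on differences of responses. Both features replace a high frequency by a lower one in the factor that comes from differentiation. Section 5.3 gives the construction.

## 3. EXAMPLES

Table 1 evaluates (1) in five cases, all of which satisfy condition (2). In the first, a Lipschitz density in the plane is enough for root-$n$ estimation. In the second, the score need not exist, and single observations limit the rate. Pairs limit it in the third case, and triples in the last two.

TABLE 1
*Minimax exponents for the average derivative*

| $d$ | $\alpha$ | $\beta$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho$ |
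|---|---|---|---|---|---|---|
| 2 | 2 | 1 | 1/2 | 1/2 | 1 | 1/2 |
| 1 | 2 | 1/2 | 3/8 | 1/2 | 9/11 | 3/8 |
| 6 | 2 | 2 | 1/2 | 3/7 | 3/4 | 3/7 |
| 12 | 2 | 1/4 | 5/16 | 5/33 | 3/20 | 3/20 |
| 30 | 5 | 1 | 1/2 | 5/21 | 15/64 | 15/64 |

The triples have two scales. Two design points lie at distance $h=n^{-\rho/s}$, and the third lies at the much larger distance $h^\theta$ from them. In the least favourable models, a slow oscillation of $m$ is correlated with the amplitude of a fast oscillation of $f$. This correlation cancels the information that pairs would otherwise carry about the sign of $\delta$.

## 4. THEORETICAL RESULTS

Throughout, $\alpha>1$, $\beta>0$ and $d\geqslant1$ are fixed, and $n$ is sufficiently large. Positive constants $c$ and $C$ do not depend on $n$ or on the member of $\mathcal P$.

*Theorem 1.* For all such $\alpha$, $\beta$ and $d$, we have $R_n\geqslant cn^{-\rho}$. If condition (2) holds, then

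$$R_n=n^{-\rho+o(1)}.$$

If $\alpha+\beta\geqslant d/2$, then condition (2) holds and $R_n\leqslant Cn^{-\rho}$.

The next two characterizations do not assume condition (2).

*Corollary 1.*

(a) $R_n=O(n^{-1/2})$ if and only if $\beta\geqslant1$ and $\alpha+\beta\geqslant2+d/2$.

(b) $R_n=n^{-\min(\rho_1,\rho_2)+o(1)}$ if and only if

$$\alpha+\beta+\frac{(d+2)\beta}{\alpha-1}\geqslant\frac d2. \tag{4}$$

In the interior of the root-$n$ region, the bandwidth can be chosen without knowledge of the smoothness.

*Theorem 2.* Let $L=(n/\log n)^{1/(d+2)}$. There are $\eta$ and $q$, depending only on $d$, such that for every distribution in $\mathcal P$ with $\beta>1$ and $\alpha+\beta>2+d/2$,

$$\hat\delta_L=\frac1n\sum_{i=1}^n\Big[\partial m(X_i)-\{Y_i-m(X_i)\}\frac{\partial f(X_i)}{f(X_i)}\Big]+o_p(n^{-1/2}).$$

Thus $\hat\delta_L$ is asymptotically normal, with the efficient influence function of Newey and Stoker (1993).

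The last theorem gives bounds that remain valid when condition (2) fails.

*Theorem 3.* Let $\alpha+\beta<d/2$, and read $s/0$ as infinity. Then

$$R_n\leqslant n^{-\min\{\rho,\,s/(d\theta^2)\}+o(1)}.$$

For every integer $p\geqslant1$ with $\alpha+p\beta<d/2$,

$$R_n\geqslant c\,n^{-(p+1)(a+p\beta)/(2\alpha+2p\beta+pd)}.$$

*Remark 1.* Since $\rho\leqslant\rho_3$, condition (2) follows from

$$d(3\theta^2-\theta-1)\leqslant2s+2\theta.$$

This holds for all $d$ if $\theta\leqslant3/4$, that is, if $\alpha\leqslant1+4\beta$. It also holds if $\beta\geqslant1$ and $d\leqslant40$. To see this, let $\tau=\beta/a<1/4$. The left-hand side is at most $\max(0,40-170\tau)$, the right-hand side is at least $2/\tau+4-2\tau$, and $2/\tau+168\tau>36$.

*Remark 2.* Some restriction such as (2) is necessary. Fix $\alpha<d/2$ and let $\beta\downarrow0$. With $p$ increasing slowly, both exponents in theorem 3 tend to $(\alpha-1)/d$, whereas $\rho$ has a strictly larger limit. We have not found the exact exponent when (2) fails. When $\alpha+\beta<d/2$, our estimator uses $\alpha$ and $\beta$, and we do not know whether the factor $n^{o(1)}$ can be removed.

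## 5. PROOFS

The upper bounds are proved in Sections 5.1–5.3, the lower bounds in Section 5.4 and the corollary in Section 5.5.

### 5.1. *Preliminaries*

We use the standard inequalities

$$\|v-S_Lv\|_\infty\leqslant CL^{-\gamma}\|v\|_\gamma,\qquad \|S_Lv\|_\gamma\leqslant C\|v\|_\gamma,\qquad \|\partial S_Lv\|_\infty\leqslant CL^{(1-\gamma)_+}\|v\|_\gamma.$$

We also use Bernstein's inequality $\|v\|_\gamma\leqslant CL^\gamma\|v\|_\infty$ for trigonometric polynomials of degree $O(L)$.

Take $\eta(d+\beta+1)<1/5$ and $q\beta\eta\geqslant2$. By Hoeffding's inequality, outside an event of probability $O(n^{-2})$, the $O(n^{d\eta})$ empirical Fourier coefficients in $\tilde f$ are all within $n^{-1/5}$ of their means. Then

$$\tilde f\geqslant\frac1{2C_0},\qquad \|\tilde f\|_\alpha\leqslant Cn^{\alpha\eta},\qquad \|u\|_\beta\leqslant C,\qquad \|u\|_\infty\leqslant Cn^{-\beta\eta}. \tag{5}$$

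If $\beta>1$, interpolation also gives $\|\nabla u\|_\infty\to0$. The exceptional event is negligible because the estimators are bounded. From now on we condition on a pilot satisfying (5).

For a function $\sigma$ on $(\mathbb R^d)^{j+1}$, define

$$\langle\sigma;v_0,\ldots,v_j\rangle=\sum_{t\in\Gamma}\sigma(t_0,\ldots,t_j)\prod_{i=0}^j\hat v_i(t_i),$$

where $\Gamma$ is the set of integer frequencies with $t_0+\cdots+t_j=0$. If $\sigma$ is the Fourier transform of a finite measure $\mu$, let $\|\sigma\|$ be the total variation of $\mu$. This norm is submultiplicative, and linear substitutions do not increase it.

For trigonometric polynomials the form equals $\iint\prod_i v_i(x+z_i)\,dx\,d\mu(z)$. By Fejér approximation, whenever $\sigma$ has bounded support on $\Gamma$,

$$|\langle\sigma;v_0,\ldots,v_j\rangle|\leqslant\|\sigma\|\prod_i\|v_i\|_\infty. \tag{6}$$

One of the $v_i$ may instead be a unit point mass, with its factor replaced by 1. We write $D(t)=2\pi\mathrm i\,t^{(1)}$ for the multiplier of $\partial$, where $t^{(1)}$ is the first coordinate of $t$.

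*Lemma 1.* Suppose that $\sigma$ vanishes on $\Gamma$ unless $|t_i|\leqslant C\lambda_i$ for all $i$, where $\lambda_i\geqslant1$. Let $\kappa$ be the kernel of the leave-out estimate of the form. For a non-empty set $A$ of positions, let $\kappa_A$ be the conditional expectation of $\kappa$ given the observations in those positions. Then

$$E\kappa_A^2\leqslant C\|\sigma\|^2\prod_{i\in A}\lambda_i^d\Big/\max_{i\in A}\lambda_i^d. \tag{7}$$

The variance of the estimate is at most

$$C\|\sigma\|^2n^{-1}\prod\nolimits'\max(1,\lambda_i^d/n), \tag{8}$$

where the product omits one largest $\lambda_i$.

*Proof.* Expand the constant terms $-1$ in the estimates of $u$. Apart from weights with bounded conditional second moments, $\kappa_A$ is then a sum of forms with point masses in a subset $A'$ of $A$ and bounded functions elsewhere. If $A'$ is empty, use (6).

Otherwise fix the point in $A'$ with the largest $\lambda_i$. In the remaining points, the form is a trigonometric polynomial with at most $C\prod_{A'}\lambda_i^d/\max_{A'}\lambda_i^d$ terms. Each coefficient is at most $C\|\sigma\|$, by (6). Parseval's identity and the boundedness of $f$ give (7).

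Hoeffding's decomposition bounds the variance by $C\sum_An^{-|A|}E\kappa_A^2$, which gives (8). $\square$

The same decomposition shows that, after the linear projection is removed, only sets with $|A|\geqslant2$ are needed in this bound.

### 5.2. *Upper bounds when $\alpha+\beta\geqslant d/2$*

Let $1\leqslant L\leqslant n^{1/d}$ and write $S=S_L$. Since $mf/\tilde f=m(1+u)$ and $(1+u)Sr_j=Sr_j-r_{j+1}$, the sum (3) telescopes:

$$T-\delta=\sum_{j=0}^{q-1}\int(m-Sm)r_j+\int mr_q.$$

The last term is $O(n^{-1})$, by (5).

For $j=0$, split $m-Sm$ into the terms $(S_{2\lambda}-S_\lambda)m$ with $\lambda=L,2L,4L,\ldots$. The derivative of each is $O(\lambda^{-a})$ and is orthogonal to $S_{\lambda/2}f$. The total contribution is therefore $O(L^{-s})$.

For $j\geqslant1$, we may replace $r_j$ by $r_j-S_{L/2}r_j$, which is $O(L^{1-\beta})$. Indeed, $r_j$ itself has this bound if $\beta\leqslant1$, and $\|r_j\|_{\beta-1}\leqslant C$ if $\beta>1$. Hence $|T-\delta|\leqslant C(L^{-s}+n^{-1})$.

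Up to sign, the $j$th form in (3) has multiplier

$$D(t_{j+1})\prod_{i=1}^{j+1}\chi\{(t_i+\cdots+t_{j+1})/L\}.$$

Its norm is $O(L)$, and on $\Gamma$ it vanishes unless all $|t_i|\leqslant4L$. By (7) and $L^d\leqslant n$, the sets with $|A|\geqslant2$ contribute $O(L^{d+2}/n^2)$ to the variance.

For single positions, put $z_0=S\{m(1+u)\}$ and $z_{i+1}=-S(uz_i)$. Up to additive constants, the conditional expectations are

$$-Y\frac{Sr_j(X)}{\tilde f(X)},\qquad \frac{z_i(X)\,Sr_{j-1-i}(X)}{\tilde f(X)}\quad(0\leqslant i<j),\qquad \partial z_j(X). \tag{9}$$

Each has second moment $O(L^{2(1-\beta)_+})$. Thus

$$E(\hat\delta_L-\delta)^2\leqslant C\{L^{-2s}+L^{2(1-\beta)_+}n^{-1}+L^{d+2}n^{-2}\}.$$

If $\alpha+\beta\geqslant d/2$, then $\rho/s\leqslant\rho_2/s\leqslant1/d$. So condition (2) holds and we may take $L=n^{\rho/s}$. All three terms are then $O(n^{-2\rho})$, which proves the last assertion of theorem 1.

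For theorem 2 we may replace $\beta$ by $\min(\beta,2+d/2)$, so $\eta$ and $q$ can be chosen to depend only on $d$. With the stated $L$, the bias and the non-linear terms are $o_p(n^{-1/2})$. Moreover,

$$Sr_0\to\partial f,\qquad z_0\to m,\qquad \partial z_0\to\partial m$$

uniformly, whereas $Sr_j$, $z_j$ and $\partial z_j$ tend uniformly to 0 for $j\geqslant1$. The sum of the terms (9) therefore converges in mean square to $\partial m-(Y-m)\partial f/f$. This proves theorem 2.

### 5.3. *Upper bounds when $\alpha+\beta<d/2$*

Now $d\geqslant3$ and $\rho_2<\rho_1$. Put

$$\xi=\min\{\rho/s,\ 1/(d\theta^2)\},\qquad B=n^{s\xi}.$$

From (1), we have $1\leqslant d\xi\leqslant2$ and $B\leqslant n^{1/2}$. In this section, $\lesssim$ denotes an inequality up to a factor $C(\log n)^C$, where $C$ may depend on $\eta$ and $q$.

We construct an estimator with root-mean-square error $\lesssim n^{\alpha\eta}/B$. Since $\eta$ is arbitrarily small, this gives the remaining upper bounds in theorems 1 and 3. The use of successive multilinear corrections resembles the method of Colliander *et al.* (2003) for dispersive equations.

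Let $w=\tilde fm$. Then $\|w\|_\alpha\leqslant Cn^{\alpha\eta}$, $mf=w+wu$ and

$$\delta=\int u\,\partial w-E\{Y\partial\tilde f(X)/\tilde f(X)\}.$$

A sample mean estimates the last term with error $O(n^{\eta-1/2})$. It remains to estimate $\int u\,\partial w$.

Write $[\sigma]=\langle\sigma;w,u,\ldots,u\rangle$, and call the number of copies of $u$ the *order*. Let $\phi_1=\chi$ and $\phi_\lambda(t)=\chi(t/\lambda)-\chi(2t/\lambda)$ for $\lambda=2,4,\ldots$. For a vector $\lambda=(\lambda_0,\ldots,\lambda_j)$ of these dyadic scales, with maximum $\lambda_*$, put

$$\Phi_\lambda=\prod_{i=0}^j\phi_{\lambda_i}(t_i),\qquad V(\lambda)=\lambda_0^a\prod_{i=1}^j\lambda_i^\beta,\qquad W(\lambda)=\lambda_*^{a-\beta}\prod_{i=0}^j\lambda_i^\beta.$$

The function $W$ is symmetric and non-decreasing in each scale. Deleting a scale, while keeping a largest one, does not increase it. Consequently, merging two frequencies into their sum increases $W$ by at most a constant factor.

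*The initial approximation.* For $1\leqslant j\leqslant q$, let

$$H_j(t_0,\ldots,t_j)=\sum_{W(\lambda)\leqslant B}\Phi_\lambda.$$

This sum has $\lesssim1$ terms. Put $H_{q+1}=0$ and $c_j=(-1)^{j+1}/j$, and define

$$T_0=\sum_{j=1}^qc_j\langle D(t_0)H_j;mf,u,\ldots,u\rangle.$$

Substitute $mf=w+wu$ and symmetrize over the copies of $u$. This gives

$$T_0-\int u\,\partial w=\sum_{j=1}^{q+1}[\psi_j],$$

where $\psi_1=D(t_0)(H_1-1)$ and, for $j\geqslant2$,

$$\psi_j=c_jD(t_0)H_j+\frac{c_{j-1}}j\sum_{r=1}^jD(t_0+t_r)H^{(r)}\qquad\text{on }\Gamma. \tag{10}$$

Here $H^{(r)}=H_{j-1}(t_1,\ldots,t_r+t_0,\ldots,t_j)$. All the series converge absolutely, because $u$, $w$ and $\partial w$ are square integrable.

On $\Gamma$ we have $\sum_rD(t_0+t_r)=(j-1)D(t_0)$. Also $c_j=-(j-1)c_{j-1}/j$. With $H^{(0)}=H_{j-1}(t_1,\ldots,t_j)$, expression (10) therefore agrees on $\Gamma$ with

$$\psi_j=c_jD(t_0)(H_j-H^{(0)})+\frac{c_{j-1}}j\sum_{r=1}^jD(t_0+t_r)(H^{(r)}-H^{(0)}). \tag{11}$$

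We use (11) to define $\psi_j$ everywhere.

Let $\nabla_i$ denote the gradient in $t_i$. Since $\|\nabla(D\phi_\lambda)\|\leqslant C$ uniformly in $\lambda$, each $\psi=\psi_j$ satisfies

$$\psi=0\ \text{ when }t_0=0,\qquad \|\nabla_0\psi\|\lesssim1. \tag{12}$$

*Pieces of the bias.* Split any $\psi$ satisfying (12) into the *pieces* $\sigma=\psi\Phi_\lambda$, ignoring those that vanish on $\Gamma$. From

$$\psi=\int_0^1t_0\cdot\nabla_0\psi(zt_0,t_1,\ldots,t_j)\,dz$$

we obtain $\|\sigma\|\lesssim\lambda_0$ and $\|\nabla_0\sigma\|\lesssim1$. In $[\sigma]$, each function may be replaced by the sum of its dyadic components at scales comparable with $\lambda_i$. Thus (5) and (6) give

$$|[\sigma]|\lesssim n^{\alpha\eta}\lambda_0^{-a}\prod_{i=1}^j\min(\lambda_i^{-\beta},n^{-\beta\eta}). \tag{13}$$

*Discard* a piece if its order is $q+1$ or if $V(\lambda)>B/\log n$. Summing (13) over the dyadic scales shows that the discarded pieces of $\psi$ contribute $\lesssim n^{\alpha\eta}/B$. *Retain* the other pieces, whose number is $\lesssim1$.

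We claim that every retained piece has the following properties, after a permutation of the positions $1,\ldots,j$:

(i) $W(\lambda)\geqslant cB$;

(ii) $a>\beta$, $j\geqslant2$, $\lambda_0=o(\lambda_*)$ and $\lambda_1\asymp\lambda_2\asymp\lambda_*$;

(iii) $\|\nabla_1\sigma\|\lesssim1$;

(iv) $\lambda_i^a\prod_{l=1}^{i-1}\lambda_l^\beta\leqslant CB$ for $2\leqslant i\leqslant j$.

First consider a retained piece of $\psi_j$, and arrange that $\lambda_1\geqslant\cdots\geqslant\lambda_j$. If $W(\lambda)<cB$ with $c$ small, then $H_j$ and all the $H^{(r)}$ in (10) equal 1 on the support of $\Phi_\lambda$. The piece then vanishes on $\Gamma$, and the same is true when $j=1$. This proves (i).

It follows that

$$(\lambda_*/\lambda_0)^{a-\beta}=W(\lambda)/V(\lambda)\geqslant c\log n. \tag{14}$$

The two largest scales are comparable on $\Gamma$, so (ii) follows.

For (iii), differentiate $\psi_j\Phi_\lambda$ using (11). The derivative of $\Phi_\lambda$ contributes $\lesssim\lambda_0/\lambda_1$. The term $D(t_0+t_1)H^{(1)}$ is handled as in (12). In every other term, the derivative falls either on $D$ or on a factor $\phi_\mu(t_1)$ with $\mu\asymp\lambda_1$. In the second case it supplies a factor $O(1/\lambda_1)$, while $D(\cdot)\Phi_\lambda$ has norm $O(\lambda_1)$. This proves (iii).

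For (iv), one of the cut-offs in (10) must be non-zero somewhere on the support of $\Phi_\lambda$. Let $\lambda_1,\ldots,\lambda_k$ be the scales that are at least $16\lambda_0$. Merging with $t_0$ changes these only by constant factors, so

$$\lambda_1^{a-\beta}\prod_{l=1}^k\lambda_l^\beta\leqslant CB.$$

Since $a>\beta$, this gives (iv) for $i\leqslant k$. For $i>k$, use $\lambda_i\leqslant16\lambda_0$ and $V(\lambda)\leqslant B$.

*Corrections.* For each retained piece $\sigma$, subtract from $T_0$ the estimable form

$$U_\sigma=\langle\sigma;mf,u,u,\ldots,u\rangle-\langle\sigma;u,mf,u,\ldots,u\rangle.$$

The bias term $[\sigma]$ is then replaced by

$$[\sigma]-U_\sigma=\langle\sigma;u,w,u,\ldots,u\rangle+[\psi'], \tag{15}$$

where $\psi'$ has order $j+1$ and is given by

$$\psi'=\sigma(t_{j+1},t_0+t_1,t_2,\ldots,t_j)-\sigma(t_0+t_{j+1},t_1,t_2,\ldots,t_j).$$

By (6), (i) and (ii), the absolute value of the first term on the right of (15) is

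$$\lesssim n^{\alpha\eta}\lambda_0^{1-\beta}\lambda_1^{-\alpha}\prod_{i=2}^j\lambda_i^{-\beta}\lesssim n^{\alpha\eta}/W(\lambda)\lesssim n^{\alpha\eta}/B.$$

The function $\psi'$ vanishes at $t_0=0$, and $\|\nabla_0\psi'\|+\|\nabla_1\psi'\|\lesssim1$. So it satisfies (12), and its pieces can be discarded or retained by the same rule.

Let a retained piece of $\psi'$ have scales $\lambda'$. We check (i)–(iv), with no further permutation. Merging $t_0$ with $t_1$ or $t_{j+1}$ takes any point where the piece is non-zero into the support of $\sigma$. This gives (i), and then (14) gives $\lambda_0'=o(\lambda_*')$. The merging therefore changes each frequency by $o(\lambda'_*)$. Hence $\lambda_*'\asymp\lambda_*$ and $\lambda_i'\asymp\lambda_i$ for $1\leqslant i\leqslant j$, which gives (ii).

Property (iii) follows from the gradient bound for $\psi'$ and $\lambda_0'\leqslant\lambda_1'$. Property (iv) is inherited for $i\leqslant j$. For $i=j+1$ it follows from $\lambda'_{j+1}\leqslant C\max(\lambda_0,\lambda_0')$, together with $V(\lambda)\leqslant B$ and $V(\lambda')\leqslant B$.

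We can therefore repeat the correction. Each repetition raises the order, so the process stops at order $q+1$. The result is a sum $T_0-\sum_\sigma U_\sigma$ of $\lesssim1$ estimable forms, which differs from $\int u\,\partial w$ by $\lesssim n^{\alpha\eta}/B$. Our estimator is its leave-out estimate.

*The variance.* Put $\tau=\beta/a$ and

$$F=\max[(d+2)\xi-1,\ \{d+(d+2)\theta\}\xi-2].$$

The inequalities $s\xi\leqslant\rho_2$ and $s\xi\leqslant\rho_3$ say exactly that $n^{F-1}\leqslant B^{-2}$. It is therefore enough to show that each form has variance $\lesssim n^{F-1}$.

*Lemma 2.* Let $d\geqslant2$, $1\leqslant d\xi\leqslant2$ and $d\theta^2\xi\leqslant1$. Let $0\leqslant x_i\leqslant x_1$ for $1\leqslant i\leqslant j$.

(a) If $x_1+\tau\sum_{l\leqslant j}x_l\leqslant(1+\tau)\xi$, then $2x_1+\sum_i(dx_i-1)_+\leqslant F$.

(b) If $x_i+\tau(x_1+\sum_{l<i}x_l)\leqslant(1+\tau)\xi$ for every $i$, then $2x_j+\sum_i(dx_i-1)_+\leqslant F$.

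For a term $D(t_0)\Phi_\lambda$ of $T_0$ that does not vanish on $\Gamma$, omit one largest scale. Let the $x_i$ be the logarithms to base $n$ of the other scales, in decreasing order. Then $W(\lambda)\leqslant B$ gives the hypothesis of (a), and the multiplier has norm $O(n^{x_1})$.

For $U_\sigma$, take the logarithms of $\lambda_2,\ldots,\lambda_j,\lambda_0$, in that order. Then (ii), (iv) and $V(\lambda)\leqslant B$ give the hypothesis of (b), and $\|\sigma\|\lesssim n^{x_j}$.

In both cases the constant factors are absorbed by changing each $x_i$ by $O(1/\log n)$. Inequality (8) now gives the required variance bound, so it remains only to prove lemma 2.

*Proof.* Both hypotheses imply $x_1\leqslant\xi$. Each constraint then has the form $x-\xi\leqslant\tau(\xi-y)$ with $x\leqslant\xi$, and remains true when $\tau$ is decreased. At $\tau=1/2$, the condition $d\theta^2\xi\leqslant1$ holds and the second entry in $F$ is at most the first. We may thus assume that $\tau\leqslant1/2$, so that $\theta=1-\tau$.

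If $x_1\leqslant1/d$, both quantities are at most $2/d\leqslant F$. Otherwise delete every $x_i\leqslant1/d$. This preserves the constraints and does not decrease either quantity. We may then drop the positive parts and maximize over all feasible sequences of the resulting length $j$. Put

$$\xi_p=\frac{(1+\tau)\xi}{1+p\tau},\qquad F_p=(pd+2)\xi_p-p,\qquad G_p=\{pd+(d+2)\theta\}\xi_p-p-1.$$

In case (a), the decreasing feasible sequences form a simplex. Its non-zero vertices have $p$ entries equal to $\xi_p$, followed by zeros. The maximum is therefore at most $\max_pF_p$.

In case (b), fix $x_1$. The largest allowed value of each partial sum is increasing in the preceding partial sum. The same is true of the objective, because $d\geqslant(d+2)\tau$. It is thus optimal to make $x_2,x_3,\ldots$ successively as large as possible.

For $\xi_{p+1}\leqslant x_1\leqslant\xi_p$, this gives $p$ copies of $x_1$, followed by $y,\theta y,\theta^2y,\ldots$, where $y=(1+\tau)\xi-(p+1)\tau x_1$. The objective is affine on each such interval and increasing for $x_1\leqslant\xi_j$. Its maximum therefore occurs at some $x_1=\xi_p$ with $p\leqslant j$, and there $y=\theta\xi_p$. Since $d\theta^2\xi_p\leqslant1$, this maximum is at most $\max(F_p,G_p)$.

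Finally we compare successive values of $p$. Using $1-\tau\theta=\theta^2+\tau$,

$$G_{p+1}-G_p=\frac{\{d-(d+2)\tau\theta\}(1+\tau)\xi}{(1+p\tau)\{1+(p+1)\tau\}}-1\leqslant\frac{d\xi(\theta^2+\tau)}{1+2\tau}-1\leqslant0.$$

With $z=\xi_p/\{1+(p+1)\tau\}\leqslant\xi/(1+2\tau)$, we also have

$$F_{p+1}-G_p=\tau z\{(d+2)(p+1)\tau-pd\},\qquad F_{p+1}-F_p=z(d-2\tau)-1.$$

If the first difference is positive, then $(d+2)\tau>d/2$, so $d-2\tau<d(1+2\tau)/2$. The second difference is then at most $d\xi/2-1\leqslant0$. Thus $F_{p+1}\leqslant\max(F_p,G_p)$. By induction, every $F_p$ and $G_p$ is at most $\max(F_1,G_1)=F$. $\square$

### 5.4. *Lower bounds*

Take $Y=\pm1$, with $P(Y=y\mid X=x)=\{1+ym(x)\}/2$. We use Le Cam's method in the following form. Suppose that two priors on $\mathcal P$ put $\delta$, with probability tending to 1, in two sets at distance $b$. If the Hellinger distance between the resulting laws of the data is below a sufficiently small constant, then $R_n\geqslant cb$.

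The sample size may be taken to be Poisson with mean at least $3n/2$, since it then exceeds $n$ with probability tending to 1. Squared Hellinger distance is subadditive over independent components. Below, $\gamma$ is a small positive constant.

*Single observations.* Take

$$f=1+\gamma L^{-\beta}\sin(2\pi Lx^{(1)}),\qquad m=\pm\gamma n^{-1/2}\cos(2\pi Lx^{(1)}),$$

with $L=1$ or $L=\lfloor n^{1/(2\alpha)}\rfloor$. The squared Hellinger distance is $O(\gamma^2)$, and the values of $\delta$ differ by $cL^{1-\beta}n^{-1/2}$. Hence $R_n\geqslant cn^{-\rho_1}$.

*Pairs.* This argument follows Birgé and Massart (1995) and Robins *et al.* (2009). If $|\alpha-\beta|>d/2$, then $\rho_1<\rho_2$ and nothing is needed. Otherwise let $L=\lceil n^{\rho_2/s}\rceil$ and divide the torus into $L^d$ cubes. Let $\zeta\neq0$ be smooth and supported inside the unit cube, with integral zero. In the rescaled coordinates of each cube, put

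$$f=1+e\gamma L^{-\beta}\zeta,\qquad mf=\pm e\gamma L^{-\alpha}\partial\zeta.$$

The signs $e$ are uniform and independent between cubes, and $\pm$ distinguishes the two priors. These distributions belong to $\mathcal P$. Moreover $\delta=-\int mf\,\partial f/f$ has sign $\mp$ and absolute value at least $cL^{-s}$.

Given $k$ points in a cube, the two mixture densities relative to the uniform law are

$$g_\pm=\tfrac12\sum_{e=\pm1}\prod_{i=1}^k\{1+e(A_i\pm B_i)\},$$

where $A_i=\gamma L^{-\beta}\zeta(X_i)$ and $B_i=\gamma L^{-\alpha}Y_i\partial\zeta(X_i)$. Put $\varepsilon=L^{-2\min(\alpha,\beta)}$. The arithmetic–geometric mean inequality gives $g_\pm\geqslant\exp(-Ck\varepsilon)$. Under the uniform law, $A_i$ and $B_i$ are centred and orthogonal, so

$$E(g_+-g_-)^2\leqslant C\gamma^4k(k-1)L^{-2\alpha-2\beta}\exp(Ck\varepsilon).$$

Here $k$ is Poisson with mean $2nL^{-d}$, and $nL^{-d}\varepsilon\leqslant1$ because $|\alpha-\beta|\leqslant d/2$. The total squared Hellinger distance is thus at most $C\gamma^4n^2L^{-d-2\alpha-2\beta}\leqslant C\gamma^4$. Hence $R_n\geqslant cn^{-\rho_2}$.

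*Triples and larger groups.* The remaining bounds follow from the next lemma. Its proof uses moment matching, an idea found in Lepski *et al.* (1999).

*Lemma 3.* Fix $p\geqslant1$, and let $J$ be an integer with $J^d\geqslant n^{1+c}$. For $1\leqslant j\leqslant p$, let $M_j(x;y_1,\ldots,y_j)$ be a smooth real function on $(\mathbb R^d)^{j+1}$. Suppose that it is invariant under common translations, symmetric in the $y_i$, and zero unless all $|y_i-x|\leqslant1/(8J)$. Assume the following.

(a) $M_1(x;x)=0$, and $M_j(x;y_1,\ldots,y_j)+M_{j+1}(x;x,y_1,\ldots,y_j)=0$ for $1\leqslant j<p$.

(b) $M_j$ is the Fourier transform of a measure $\mu_j$ with

$$\int(J+|t_0|)^\alpha\prod_{i=1}^j(J+|t_i|)^\beta\,d|\mu_j|\leqslant C.$$

(c) $n^{p+1}\int M_p(0;y)^2\,dy\leqslant C$.

Let $b$ be the absolute value of $\partial_xM_1(x;y)$ at $y=x$. If $bn^{1/2}\to\infty$, then $R_n\geqslant cb$.

*Proof.* Let $Q$ be a cube of side $1/J$ and put $\nu=n|Q|$. Choose a fixed even $q\geqslant2p+2$ so large that $\nu^{q/2}\leqslant|Q|$. In this proof, $u$ denotes a perturbation of the uniform design.

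Let $\zeta\geqslant0$ be a rescaled smooth bump, supported in the concentric cube of half the side, with $\int\zeta\asymp|Q|$. Expand the exponentials in (b) into sines and cosines. Multiply the factor in $x$ by $\zeta$. Multiply each factor in $y_i$ by a rescaled cut-off that is supported inside $Q$ and equals 1 on the concentric cube of side $3/(4J)$. After normalizing the factors, we obtain

$$\zeta(x)M_j(x;y)=\int v_0(x)\prod_{i=1}^jv_i(y_i)\,d\pi_j(v).$$

Here $\pi_j$ is a signed measure of bounded total variation. The $v_i$ are supported inside $Q$, and $\|v_0\|_\alpha$ and $\|v_i\|_\beta$, $i\geqslant1$, are at most a prescribed small constant.

By the Vandermonde formula, there is a finitely supported signed measure $\omega$ on $[-1,1]$ whose moments of orders $0,\ldots,q$ vanish, except that the first equals 1. Map $\pi_j\otimes\omega^{\otimes(j+1)}/j!$ forward by

$$(v,z)\mapsto(m,u)=\Big(z_0v_0,\ \sum_{i=1}^jz_iv_i\Big),$$

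and sum over $j$. This gives a signed measure $\pi$ of bounded total variation and total mass zero, with

$$\int m(x)\prod_{i=1}^ju(y_i)\,d\pi=\zeta(x)M_j(x;y),\qquad1\leqslant j\leqslant p.$$

Every other mixed moment of degree at most $q$ in each of $m$ and $u$ vanishes. By (a), for $0\leqslant j<q$,

$$\int m(x)\{1+u(x)\}\prod_{i=1}^ju(y_i)\,d\pi=\begin{cases}\zeta(x)M_p(x;y),&j=p,\\0,&j\neq p.\end{cases} \tag{16}$$

Choose probability measures $\pi_\pm$ with $\pi_+-\pi_-=\gamma\pi$, by adding mass at $(0,0)$ to the positive and negative parts of $\gamma\pi$. Draw $(m,u)$ from $\pi_\pm$ independently in the $J^d$ cubes. Put $f=(1+u)/Z$, where $Z=1+\int u$. The resulting distributions belong to $\mathcal P$.

We have $Z\delta=\int u\,\partial m$. Both this quantity and $Z-1$ are sums of $J^d$ independent terms of size $O(J^{-d})$, so their standard deviations are $O(n^{-1/2})=o(b)$. The mean of $Z$ is the same under both priors. The means of $Z\delta$ differ by $\gamma bJ^d\int\zeta\geqslant cb$. This is the required separation.

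Let the design points form a Poisson process of intensity $2n(1+u)$. Relative to $(m,u)=(0,0)$, the likelihood of $k$ observations in $Q$ is

$$\exp\Big(-2n\int_Qu\Big)\prod_{i=1}^k\{1+u(X_i)\}\{1+Y_im(X_i)\}.$$

Its mixtures $g_\pm$ satisfy $g_\pm\geqslant c2^{-k}$ and $|g_+-g_-|\leqslant\gamma C^{k+1}$.

For $k\leqslant q/2$, expand the exponential to degree $q/2$. Only terms linear in $m$ survive integration against $\pi$, and (16) gives

$$g_+-g_-=\gamma\sum_{i=1}^kY_i\zeta(X_i)\sum_{r=0}^p\frac{(-2n)^r}{r!}\sum_I\int_{Q^r}M_p(X_i;X_I,y)\,dy+O(\gamma C^k\nu^{q/2}).$$

Here $I$ runs over the sets of $p-r$ indices other than $i$.

By the Cauchy–Schwarz inequality and (c), $n^r$ times each integral has mean square, under the reference law, at most

$$n^{2r}|Q|^{2r-p}\int M_p(0;y)^2\,dy\leqslant C\nu^{2r-p-1}|Q|.$$

Such a term occurs only when $k\geqslant p-r+1$. For fixed $k_0$, the Poisson distribution satisfies $E\{C^k1(k\geqslant k_0)\}=O(\nu^{k_0})$. The squared Hellinger distance in one cube is therefore at most

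$$C\gamma^2\Big(|Q|\sum_{r=0}^p\nu^r+\nu^{q/2}\Big)\leqslant C\gamma^2|Q|.$$

Summing over the cubes and taking $\gamma$ small completes the proof. $\square$

To finish the lower bound in theorem 1, suppose that $\rho_3<\min(\rho_1,\rho_2)$. Then $\theta>0$. Put

$$L=n^{\rho_3/s},\qquad \ell=L^\theta,\qquad b=L^{-s},\qquad J=\lfloor\ell/16\rfloor.$$

We have $n^3=L^{2s+d}\ell^{d+2}$, and $\rho_3<\rho_2$ gives $n^2\geqslant L^{2s+d+2}$. Hence $\ell^d\geqslant n(L/\ell)^2$, so $J^d\geqslant n^{1+c}$. Apply lemma 3 with $p=2$ and

$$M_1(x;y)=b\,(x-y)^{(1)}\chi\{L(x-y)\},$$

$$M_2(x;y_1,y_2)=-b\,(2x-y_1-y_2)^{(1)}\chi\{L(y_1-y_2)\}\,\chi\{\ell(2x-y_1-y_2)\}.$$

Condition (a) holds once $\ell\leqslant L/2$. By scaling, the two integrals in (b) are $O(bL^{a+\beta})$ and $O(b\ell^aL^{2\beta})$. Both are bounded, since $\ell^a=L^{a-\beta}$. The quantity in (c) is $O(n^3b^2L^{-d}\ell^{-d-2})=O(1)$. Also $bn^{1/2}\to\infty$. Thus $R_n\geqslant cb=cn^{-\rho_3}$, and theorem 1 is proved.

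For the lower bound in theorem 3, take

$$L=n^{(p+1)/(2\alpha+2p\beta+pd)},\qquad b=L^{-a-p\beta},\qquad J=\lfloor L/16\rfloor,$$

and

$$M_j(x;y)=(-1)^{j+1}b\sum_{i=1}^j(x-y_i)^{(1)}\prod_{l=1}^j\chi\{L(x-y_l)\}.$$

The assumption $\alpha+p\beta<d/2$ gives $J^d\geqslant n^{1+c}$. Condition (a) is immediate. The integrals in (b) are $O(bL^{a+j\beta})=O(1)$, and (c) holds because $n^{p+1}b^2L^{-2-pd}=1$. Finally $nb^2=L^2(L^d/n)^p\to\infty$. Lemma 3 now completes the proof of theorem 3.

### 5.5. *Proof of corollary 1*

By (1), $\rho_3\geqslant\rho_2$ is equivalent to

$$(d+2)\theta-2\leqslant\alpha+\beta+d/2,$$

and this is equivalent to (4). When $\theta=0$, both inequalities are automatic.

Suppose that (4) holds. If $d\theta\geqslant2$, then $d\theta^2\leqslant(d+2)\theta-2$. Otherwise $d\theta^2\leqslant\min(d,2)\leqslant1+d/2$. In either case

$$d\theta^2\leqslant\alpha+\beta+d/2=s/\rho_2.$$

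So condition (2) holds, and theorem 1 gives the exponent $\min(\rho_1,\rho_2)$. If (4) fails, then $\alpha+\beta<d/2$ and $\rho_3<\rho_2<\rho_1$. The lower bound in theorem 1 then excludes that exponent. This proves (b).

For (a), the lower bound shows that root-$n$ estimation requires $\rho_1=1/2$ and $\rho_2\geqslant1/2$. These are the two stated conditions. Conversely, those conditions imply $\alpha+\beta\geqslant d/2$ and (4), so $\rho=1/2$ and the last assertion of theorem 1 applies. $\square$
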